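# The Complexity of Learning Half-Spaces over Grids of High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the teaching dimension and the membership query complexity of half-spaces over $\{0,1,\dots,k-1\}^n$ grow with $n$. For $k=3$ both equal $(5/2)^{n+o(n)}$, and for $k=4$ both equal $3^{n+o(n)}$. For every other fixed $k$ we find the base of the exponential to within a factor of 2. We also show that the teaching dimension is $(\Theta(\log k))^{n-2}$ for all $n\ge3$ and $k\ge2$, with absolute constants.

## 1 Introduction

Let $\mathrm{HS}_k^n$ be the class of half-spaces over the grid $\{0,1,\dots,k-1\}^n$. Write TD for teaching dimension and MEMB for the complexity of exact learning with membership queries. Logarithms are binary.

Shevchenko and Zolotykh [13] give two lower bounds on $\mathrm{TD}(\mathrm{HS}_k^n)$. The first is $2^n$, because every corner of the grid is needed to teach a constant concept (see also [12]). The second is $C_n\log^{n-2}k$. Its order for fixed $n$ is correct, as Chirkov and Zolotykh [4] later proved. We ask about the opposite regime. *If each attribute has few values and the number of attributes grows, are the constant concepts still essentially the hardest? If not, what replaces the base 2?*

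For $k=2$ the corners make up the whole domain. For fixed $k\ge3$ we know of no published lower bound with a base above 2. The second bound of [13] rests on an estimate of Veselov [15]. Its explicit form [16, formula (11)] contains a factor $n^{-\Theta(n)}$, and it gives nothing until $\log k$ is of order $n\log n$.

Our main result is Theorem 8. It shows that

$$\mathrm{TD}(\mathrm{HS}_3^n),\ \mathrm{MEMB}(\mathrm{HS}_3^n)=(5/2)^{n+o(n)},\qquad \mathrm{TD}(\mathrm{HS}_4^n),\ \mathrm{MEMB}(\mathrm{HS}_4^n)=3^{n+o(n)} .$$

For any fixed $k$ it gives the lower bound $\lambda_k^{\,n-o(n)}$, where $\lambda_k$ equals $1+\log k$ at the powers of two and is linear between them. The upper bound has a base below $2\lambda_k$. For $k\ge5$ we do not determine the base exactly. The same estimates hold for the largest number of vertices of a knapsack polytope with variables in $\{0,\dots,k-1\}$ (Corollary 9).

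Theorem 10 treats both parameters at once. For all $n\ge3$ and $k\ge2$,

$$\frac{1}{64n^2}\Big(\frac{\log k}{4}\Big)^{n-2}\le \mathrm{TD}(\mathrm{HS}_k^n)\le 32n^3\big(2\log(k+1)\big)^{n-2}.$$

So the factor in front of $\log^{n-2}k$ lies between two exponentials in $n$. The proofs in [13] and [4] give $n^{-\Theta(n)}$ and $n^{\Theta(n)}$ for this factor.

The sources of our constructions and some open questions are discussed in Sect. 6.

## 2 Preliminaries

Put $E_k=\{0,\dots,k-1\}$, where $k\ge2$. A *half-space* is a set $c=\{x\in E_k^n\mid a\cdot x\le a_0\}$ with $a\in\mathbb R^n$ and $a_0\in\mathbb R$. The *label* of a point records whether it belongs to $c$, and a membership query [1] asks for one label. The least number of queries that suffices, in the worst case, to identify an unknown $c\in\mathrm{HS}_k^n$ is $\mathrm{MEMB}(\mathrm{HS}_k^n)$.

A *teaching set* for $c$ is a set of points whose labels distinguish $c$ from all other half-spaces. The *teaching dimension* $\mathrm{TD}(\mathrm{HS}_k^n)$ is the maximum over $c$ of the size of a smallest teaching set. Clearly $\mathrm{TD}\le\mathrm{MEMB}$.

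A point is *essential* for $c$ if changing its label alone produces another half-space. Let $T(c)$ be the set of essential points, and put $T_0(c)=T(c)\cap c$ and $T_1(c)=T(c)\setminus c$. By the *vertices* of a finite set we mean those of its convex hull. Let $N_0(c)$ and $N_1(c)$ be the sets of vertices of $c$ and of $E_k^n\setminus c$. We use two facts from [13, Corollaries 7 and 8, Theorem 9 and the remark after it]; for the Boolean case see [2].

- The set $T(c)$ is the unique smallest teaching set for $c$.
- $T_\nu(c)\subseteq N_\nu(c)$ for $\nu=0,1$.

For $t\in E_k$ put

$$r(t)=\min\{t,\,k-1-t\},\qquad \ell(t)=\lceil\log(r(t)+1)\rceil,\qquad q(t)=\lfloor\log(r(t)+1)\rfloor .$$

Let $m=\lfloor\log k\rfloor$ and $\rho=\lfloor\log(k+1)\rfloor$. Then $r(t)<2^{\ell(t)}$, $0\le\ell(t)\le m$ and $0\le q(t)\le\rho-1$.

The function $\ell$ takes the value 0 twice, each value $p=1,\dots,m-1$ exactly $2^p$ times, and the value $m$ exactly $k-2^m$ times. Hence

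$$\lambda_k:=\sum_{t\in E_k}2^{-\ell(t)}=m+\frac{k}{2^m}. \tag{1}$$

In particular, $\log k<\lambda_k\le1+\log k$ and $\rho<\lambda_k$.

## 3 Auxiliary Results

A *section* of $E_k^n$ is a non-empty set $\{y\in E_k^n\mid Ay=b\}$, where $A$ and $b$ are integral and the number of equations is arbitrary. For one equation, the next lemma is part of Theorem 9 of [13].

**Lemma 1.** *For every section $F$ there is $c\in\mathrm{HS}_k^n$ such that $T_0(c)$ contains all vertices of $F$.*

*Proof.* Take an integer $R$ larger than all the numbers $|(Ay-b)_i|$, $y\in E_k^n$. Reduction modulo successive powers of $R$ shows that the single equation $\sum_iR^{i-1}(Ay-b)_i=0$ also defines $F$. Write it as $a\cdot y=a_0$, and let $c$ be given by $a\cdot y\le a_0$.

For a vertex $z$ of $F$ choose $f\in\mathbb R^n$ such that $f\cdot(y-z)<0$ for all $y\in F\setminus\{z\}$. For small $\varepsilon>0$, the inequality $a\cdot y-a_0+\varepsilon f\cdot(y-z)<0$ holds in $E_k^n$ exactly on $c\setminus\{z\}$. Since the domain is finite, this set is a half-space. So $z$ is essential. □

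In the upper bounds we choose the inequality $a\cdot x\le a_0$ for $c$ so that no point of $E_k^n$ turns it into an equality, and we put $s(x)=|a\cdot x-a_0|>0$. An *interval* is a set of consecutive elements of $E_k$. An *$x$-box* is a product of intervals $I_1\times\dots\times I_n$ with $|I_j|\le r(x_j)+1$ for all $j$.

**Lemma 2.** (Cf. [6, 11].) *Let $x\in N_\nu(c)$.*

*1) If $v\in\mathbb Z^n\setminus\{0\}$ and $|v_j|\le r(x_j)$ for all $j$, then $x\pm v\in E_k^n$, one of these two points has the label opposite to that of $x$, and $|a\cdot v|>s(x)$.*

*2) An $x$-box contains at most one point $y\in N_\nu(c)$ with $s(y)\le s(x)$.*

*Proof.* The points $x\pm v$ lie in the grid by the definition of $r$. They cannot both have the label of $x$, since their midpoint $x$ is a vertex. So $a\cdot y-a_0$ changes sign between $x$ and one of them, which gives $|a\cdot v|>s(x)$.

Suppose that $y\ne z$ are two points as in 2). They have the same label, so $|a\cdot(y-z)|=|s(y)-s(z)|<s(x)$. This contradicts 1) with $v=y-z$. □

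The following is the majority-vote argument of Moshkov [10] and Hegedüs [8].

**Lemma 3.** $\mathrm{MEMB}(\mathrm{HS}_k^n)=O(n^2\log k)\cdot\mathrm{TD}(\mathrm{HS}_k^n)$, *with an absolute constant.*

*Proof.* In each round, label every point as the majority of the remaining candidates do. If this labelling is a half-space, query its smallest teaching set. Otherwise, by Kirchberger's theorem, there is a set of at most $n+2$ points on which it agrees with no half-space; query this set.

The round either identifies the target or produces an answer against the majority, which removes at least half of the candidates. Half-spaces have VC dimension at most $n+1$, so Sauer's lemma gives $|\mathrm{HS}_k^n|\le(k^n+1)^{n+1}$. Thus there are $O(n^2\log k)$ rounds. Each uses at most $2\,\mathrm{TD}(\mathrm{HS}_k^n)$ queries, because $\mathrm{TD}(\mathrm{HS}_k^n)\ge2^n\ge (n+2)/2$. □

## 4 Construction of Large Teaching Sets

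Give each coordinate $j$ an integer *level* $i_j\ge0$ and a vector $v^{(j)}\in\{0,1\}^d$. Put

$$\Phi(y)=\sum_{j=1}^n2^{i_j}y_j\,v^{(j)}\in\mathbb Z^d .$$

For $x\in E_k^n$ and $h=0,1,2,\dots$ let

$$S_h(x)=\{j\mid i_j\le h<i_j+\ell(x_j)\}.$$

Call $x$ *regular* if, for every $h$, the family $v^{(j)}$, $j\in S_h(x)$, is linearly independent modulo 2.

**Theorem 4.** *A regular point $x$ is a vertex of the section $\{y\in E_k^n\mid\Phi(y)=\Phi(x)\}$.*

*Proof.* Let $x$ be a convex combination, with positive coefficients, of a set $Y$ of points of the section. We must show that $Y=\{x\}$.

Since $r(x_j)<2^{\ell(x_j)}$, the number $x_j$ is the least or the greatest element of $E_k$ in its residue class modulo $2^{\ell(x_j)}$. It is also a weighted mean of the numbers $y_j$, $y\in Y$. Therefore

$$\text{if } 2^{\ell(x_j)}\text{ divides }y_j-x_j\text{ for all }y\in Y,\text{ then }y_j=x_j\text{ for all }y\in Y. \tag{2}$$

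We prove by induction on $h$ that $2^h$ divides $2^{i_j}(y_j-x_j)$ for all $j$ and all $y\in Y$. This is trivial for $h=0$. Assume it for some $h$.

If $i_j>h$, then $2^{h+1}$ divides $2^{i_j}$. If $i_j+\ell(x_j)\le h$, then the induction hypothesis gives the premise of (2), so $y_j-x_j=0$. The remaining indices form $S_h(x)$. Divide the equality $\Phi(y)-\Phi(x)=0$ by $2^h$ and reduce it modulo 2:

$$\sum_{j\in S_h(x)}\frac{2^{i_j}(y_j-x_j)}{2^h}\,v^{(j)}\equiv0\pmod2 .$$

The coefficients are integers, and by regularity all of them are even. This completes the induction step.

An integer divisible by every power of 2 is zero. Hence $y=x$ for all $y\in Y$. □

As an example, take $k=3$, $d=1$, $v^{(j)}=1$ and $i_j=j-1$. Then $|S_h(x)|\le1$, so every point is regular. The form $\Phi(y)=\sum_j2^{j-1}y_j$ takes fewer than $2^{n+1}$ values, and some section has at least $\frac12(3/2)^n$ vertices. Here each coordinate costs a factor of 2, although only the coordinates equal to 1 occur in the sets $S_h(x)$. By placing many coordinates on each level we can pay for those coordinates alone.

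**Theorem 5.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $k\ge2$, some $c\in\mathrm{HS}_k^n$ satisfies*

$$|T_0(c)|\ge\lambda_k^{\,n}\cdot2^{-C\sqrt n\,\log k\,\log(nk)} .$$

*Proof.* Let $L=\lfloor\sqrt n\rfloor$. We construct a section of $E_k^{L^2}$ and set the other $n-L^2\le2L$ coordinates to zero by additional equations. Arrange the $L^2$ coordinates in rows $0,\dots,L-1$ of length $L$, and give level $i$ to the coordinates of row $i$.

The *profile* of $z\in E_k^L$ is $(n_1,\dots,n_m)$, where $n_p$ is the number of $j$ with $\ell(z_j)\ge p$. Note that $\sum_pn_p=\sum_j\ell(z_j)$. There are at most $(L+1)^m$ profiles, and (1) gives

$$\sum_{z\in E_k^L}2^{-\sum_j\ell(z_j)}=\lambda_k^L .$$

So we can fix a profile for which the set $Z$ of vectors having it satisfies

$$|Z|\ge\frac{2^D\lambda_k^L}{(L+1)^m},\qquad\text{where } D=n_1+\dots+n_m\le mL. \tag{3}$$

Consider a point $x\in Z^L$, that is, a point with all its rows in $Z$. Row $i$ contains $n_{h-i+1}$ elements of $S_h(x)$ if $1\le h-i+1\le m$, and none otherwise. Hence $|S_h(x)|\le D$ for all $h$, and $S_h(x)=\emptyset$ for $h\ge L+m$.

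Put $\delta=\lceil\log(2(L+m))\rceil$ and $d=D+\delta$. Choose the vectors $v^{(j)}\in\{0,1\}^d$ independently and uniformly. The sum of any fixed non-empty subfamily vanishes modulo 2 with probability $2^{-d}$. So a given $x\in Z^L$ fails to be regular with probability at most $(L+m)2^{D-d}\le1/2$. Fix vectors for which at least half of the points of $Z^L$ are regular.

Each component of $\Phi(x)$ is a non-negative integer smaller than $2^LLk$. By (3), some value of $\Phi$ is therefore taken by at least

$$\frac{|Z|^L}{2\,(2^LLk)^d}\ \ge\ \frac{\lambda_k^{L^2}}{2\,(L+1)^{mL}\,2^{\delta L}\,(Lk)^d} \tag{4}$$

regular points. By Theorem 4 they are vertices of one section. By Lemma 1 they all lie in $T_0(c)$ for some $c$.

Finally, $\delta=O(\log(nk))$, $d=O(mL)$ and $\lambda_k\le m+2$. Thus both the denominator on the right of (4) and the factor $\lambda_k^{n-L^2}$ have logarithm $O(mL\log(nk))$. □

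## 5 Bounds for the Teaching Dimension and the Query Complexity

We begin with the bound that follows from the dyadic method of Shevchenko [11] and of Hayes and Larman [7].

**Lemma 6.** *For every $c\in\mathrm{HS}_k^n$ and $\nu=0,1$ we have $|N_\nu(c)|\le(2\rho)^n$.*

*Proof.* Split $E_k$ into the halves $t\le(k-1)/2$ and $t>(k-1)/2$, and split each half according to the value of $q(t)$. This gives at most $2\rho$ intervals. The interval containing $t$ has at most $2^{q(t)}\le r(t)+1$ elements. So a product of $n$ such intervals is an $x$-box for each of its points $x$.

If such a product meets $N_\nu(c)$, take $x$ in the intersection with the largest $s(x)$. By Lemma 2, the intersection contains no other point. □

For $k=3$ no partition of $E_k$ works in this way except the partition into single points, which gives $3^n$. To match Theorem 5 we use overlapping boxes with weights. Define

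$$\Lambda_k=\sum_{t\in E_k}\frac1{r(t)+1}\quad(3\le k\le6),\qquad\Lambda_k=2\rho\quad(k\ge7).$$

**Lemma 7.** *If $3\le k\le6$, then $|N_\nu(c)|\le(2n+1)\Lambda_k^{\,n}$ for every $c\in\mathrm{HS}_k^n$ and $\nu=0,1$.*

*Proof.* Write $\|g\|$ for the sum of the values of a function $g$. Call a non-negative function $g$ on $E_k$ *balanced* if, for every $t$ with $g(t)>0$, it is a non-negative linear combination of indicators of intervals with exactly $r(t)+1$ elements.

The function $1/(r(t)+1)$ is a sum of balanced functions:

$$\begin{aligned}
(1,\tfrac12,1)&=\tfrac12(1,1,0)+\tfrac12(1,0,2),\\
(1,\tfrac12,\tfrac12,1)&=\tfrac12(0,1,1,0)+(1,0,0,1),\\
(1,\tfrac12,\tfrac13,\tfrac12,1)&=\tfrac16(1,2,2,1,0)+\tfrac16(1,1,0,2,2)+\tfrac23(1,0,0,0,1),\\
(1,\tfrac12,\tfrac13,\tfrac13,\tfrac12,1)&=\tfrac13(1,1,1,1,1,1)+\tfrac16(1,1,0,0,1,1)+\tfrac12(1,0,0,0,0,1).
\end{aligned}$$

For instance, $(1,2,2,1,0)$ is the sum of the indicators of $\{0,1\},\{1,2\},\{2,3\}$, and also of those of $\{0,1,2\},\{1,2,3\}$. Every summand $g$ above satisfies $\|g\|\le6g(t)$ whenever $g(t)>0$.

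Put $w(x)=\prod_j(r(x_j)+1)$. Let $G$ range over all products $G(x)=g_1(x_1)\cdots g_n(x_n)$ in which each $g_j$ is one of the summands for the given $k$. Then

$$\sum_GG(x)=\frac1{w(x)},\qquad\sum_G\|G\|=\Lambda_k^{\,n}. \tag{5}$$

Fix $G$. List the points of $N_\nu(c)$ at which $G>0$ as $x^{(1)},\dots,x^{(u)}$, in non-decreasing order of $s$, and suppose that $u\ge1$. Let $\sigma_0=0$ and $\sigma_p=G(x^{(1)})+\dots+G(x^{(p)})$.

Since the $g_j$ are balanced, $G$ is a non-negative combination of indicators of $x^{(p)}$-boxes, each with exactly $w(x^{(p)})$ points. The coefficients of this combination add up to $\|G\|/w(x^{(p)})$. By Lemma 2, each of the boxes contains at most one of $x^{(1)},\dots,x^{(p)}$. Hence $\sigma_p\le\|G\|/w(x^{(p)})$, and

$$\sum_{x\in N_\nu(c)}G(x)w(x)\le\|G\|\sum_{p=1}^u\frac{\sigma_p-\sigma_{p-1}}{\sigma_p}\le\|G\|\Big(1+\ln\frac{\sigma_u}{\sigma_1}\Big)\le(2n+1)\|G\| .$$

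The last step uses $\sigma_u\le\|G\|\le6^n\sigma_1$. The resulting inequality also holds when $u=0$. Summing it over $G$ and applying (5) proves the lemma. □

**Theorem 8.** *For every fixed $k\ge3$, as $n\to\infty$,*

$$\lambda_k^{\,n}\,2^{-O(\sqrt n\log n)}\le\mathrm{TD}(\mathrm{HS}_k^n)\le\mathrm{MEMB}(\mathrm{HS}_k^n)=O(n^3\Lambda_k^{\,n}),$$

*where $\Lambda_k<2\lambda_k$. In particular, both quantities equal $(5/2)^{n+o(n)}$ for $k=3$ and $3^{n+o(n)}$ for $k=4$.*

*Proof.* The lower bound is Theorem 5. Since $T(c)\subseteq N_0(c)\cup N_1(c)$, Lemmas 6 and 7 give $\mathrm{TD}(\mathrm{HS}_k^n)=O(n\Lambda_k^{\,n})$. Now apply Lemma 3. The bases are compared in Table 1. □

**Table 1.** The bases in Theorem 8

| $k$ | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|
| $\lambda_k$ | $5/2$ | $3$ | $13/4$ | $7/2$ | $m+k/2^m>\rho$ |
| $\Lambda_k$ | $5/2$ | $3$ | $10/3$ | $11/3$ | $2\rho$ |

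Theorem 5 bounds $T_0(c)$ from below, while Lemmas 6 and 7 bound the larger set $N_0(c)$ from above. This gives

**Corollary 9.** *For fixed $k\ge3$, the maximum over $a,a_0$ of the number of vertices of the bounded knapsack polytope $\mathrm{Conv}\{x\in E_k^n\mid a\cdot x\le a_0\}$ lies between $\lambda_k^{\,n-o(n)}$ and $(2n+1)\Lambda_k^{\,n}$. It equals $(5/2)^{n+o(n)}$ for $k=3$ and $3^{n+o(n)}$ for $k=4$.* □

The error term in Theorem 5 is too large when $k$ is very large compared with $n$. The next theorem has weaker constants but no such restriction.

**Theorem 10.** *For all $n\ge3$ and $k\ge2$,*

$$\frac{1}{64n^2}\Big(\frac{\log k}{4}\Big)^{n-2}\le\mathrm{TD}(\mathrm{HS}_k^n)\le32n^3(2\rho)^{n-2}.$$

*Consequently, $\mathrm{TD}(\mathrm{HS}_k^n)^{1/(n-2)}=\Theta(\log k)$ with absolute constants.*

*Proof of the lower bound.* Following Veselov [15], we average over congruences. Let $d=n-1$. For $x\in E_k^d$ put $\pi(x)=\prod_j(x_j+1)$ and

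$$Q(x)=\Big\{y\in\mathbb Z_{\ge0}^d\ \Big|\ \sum_{j=1}^d\frac{y_j-x_j}{x_j+1}\le0\Big\}.$$

The unit cubes $y+[0,1]^d$, $y\in Q(x)$, lie in the simplex given by $z\ge0$ and $\sum_jz_j/(x_j+1)\le d$. Comparing volumes, we get

$$|Q(x)|\le \frac{d^d}{d!}\,\pi(x)\le e^d\pi(x).$$

We have $\sum_{x\in E_k^d}1/\pi(x)\ge(\ln k)^d$, and $\lfloor\log\pi(x)\rfloor$ takes at most $n\log k$ values. So for some $i$ the set $X=\{x\in E_k^d\mid2^i\le\pi(x)<2^{i+1}\}$ satisfies

$$|X|\ge\frac{2^i(\ln k)^d}{n\log k}.$$

By Bertrand's postulate there is a prime $p$ with $4e^d2^i<p\le8e^d2^i$. Choose $a\in E_p^d$ uniformly. Call $x\in X$ *isolated* if $a\cdot y\not\equiv a\cdot x\pmod p$ for all $y\in Q(x)\setminus\{x\}$.

The $j$th coordinate of any point of $Q(x)$ lies between 0 and $d(x_j+1)<p$. Hence $y-x$ is non-zero modulo $p$, and each such congruence has probability $1/p$. As $|Q(x)|<p/2$, we can fix $a$ for which at least half of the points of $X$ are isolated.

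For each isolated $x$ write $a\cdot x=b+px_n+pku$ with integers $0\le b<p$, $0\le x_n<k$ and $0\le u<d$. Some pair $(b,u)$ occurs for at least $|X|/(2pd)$ isolated points. The corresponding points $(x,x_n)$ lie in the section

$$\{(y,y_n)\in E_k^n\mid a\cdot y-py_n=b+pku\}.$$

Each of them is the unique minimizer on this section of its own functional $\sum_{j\le d}y_j/(x_j+1)$, and so is a vertex. Since $(\ln2)/e>1/4$, Lemma 1 gives

$$\mathrm{TD}(\mathrm{HS}_k^n)\ge\frac{|X|}{2pd}\ge\frac{((\ln k)/e)^{n-1}}{16n^2\log k}\ge\frac1{64n^2}\Big(\frac{\log k}4\Big)^{n-2}.$$

*Proof of the upper bound.* We save two factors of $\rho$ in Lemma 6. This extends arguments used for knapsack polytopes in [9] and for a subclass of half-spaces in [17].

Fix $c$, $\nu$, and a half of $E_k$ for each coordinate. After reflections $x_j\mapsto k-1-x_j$, the points of $T_\nu(c)$ in the chosen part of the grid form a set $X$ on which $r(x_j)=x_j$ for all $j$. For each $c$ there are $2^{n+1}$ such sets, so it suffices to prove that $|X|\le4n^3\rho^{n-2}$.

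*First saving: for any index $l$, a point $x\in X$ is determined by the numbers $q(x_j)$, $j\ne l$.* Suppose that distinct $x,y\in X$ share these numbers and that $y_l\le x_l$. Then $|y_j-x_j|\le r(x_j)$ for all $j$. By Lemma 2, the point $2x-y$ lies in the grid and has the label opposite to the common label of $x$ and $y$. Since $y$ is essential, changing its label gives a half-space. In that half-space $y$ and $2x-y$ have one label and their midpoint $x$ has the other, which is impossible.

*Second saving.* For $x\in X$ put $u_j=|a_j|x_j$. Let $i$ be an index with the largest $u_j$, and let $l\ne i$ be an index with the smallest. Fix $i$, $l$ and the numbers $q(x_j)$ for $j\notin\{i,l\}$. There are at most $n^2\rho^{n-2}$ ways to do so. These data determine

$$W=\max\Big\{|a_0|,\ \max_{j\notin\{i,l\}}|a_j|\big(2^{q(x_j)}-1\big)\Big\}.$$

Since $2^{q(x_j)}-1\le x_j\le2(2^{q(x_j)}-1)$, we have $u_j\le2W$ for $j\notin\{i,l\}$. Such an index $j$ exists because $n\ge3$, so $u_l\le2W$ as well.

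Suppose that $x_i\ge2$. Lemma 2, applied to the $i$th unit vector, gives $s(x)<|a_i|\le u_i/2$. Therefore

$$u_i\le s(x)+|a_0|+\sum_{j\ne i}u_j\le\frac{u_i}2+(2n-1)W,\qquad|a_0|\le s(x)+\sum_ju_j\le(n+1)u_i .$$

The other terms in the definition of $W$ do not exceed $u_i$. It follows that

$$\frac{W}{n+1}\le|a_i|x_i\le4nW .$$

Thus $x_i$ is confined to a fixed segment of positive numbers whose endpoints have ratio $4n(n+1)$. Allowing also for $x_i\in\{0,1\}$, we see that $q(x_i)$ takes at most $\log(4n(n+1))+4\le4n$ values. By the first saving, each value leaves at most one point. Hence $|X|\le4n^3\rho^{n-2}$. □

## 6 Related Results and Open Problems

Our arguments for fixed $k$ draw on the theory of cancellative families. A family of sets is *cancellative* if $A\cup B\ne A\cup C$ for any three distinct members. For $k\ge3$, the supports of the 0/1 vertices of a section form such a family. Frankl and Füredi [5] bounded the size of a cancellative family on $n$ elements by $(3/2)^{n+o(n)}$, and Lemma 7 is a weighted relative of their averaging argument. Tolhuizen [14] attained this bound with information sets of a binary linear code that lie in one coset. The random vectors and the choice of a popular value of $\Phi$ in Theorem 5 follow his idea. Recovering an integer vector one binary digit at a time is familiar from lattices built out of codes [3].

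Tolhuizen's parity checks are congruences, whereas a half-space requires equations over the integers. Giving each of linearly many checks its own slack variables would spoil the base of the exponential. The levels in Theorem 4 avoid this loss, because the carries of one row are absorbed by the following rows. For fixed $k$, only $O(\sqrt n)$ equations are needed.

The first undecided case is $k=5$, where our bases are $13/4$ and $10/3$. Is $\mathrm{TD}(\mathrm{HS}_k^n)=\lambda_k^{\,n+o(n)}$ for every fixed $k$? For $k\ge5$ we have not shown that $\mathrm{TD}(\mathrm{HS}_k^n)^{1/n}$ converges. For $k=3,4$ it remains to decide whether the factor $2^{-O(\sqrt n\log n)}$ can be replaced by an inverse polynomial, and to find explicit half-spaces that attain the bases $5/2$ and $3$.
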